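# Communication Limits of Submodular Task Allocation for Multiple Robot Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well robots with private, non-negative submodular utilities can allocate tasks with polynomial communication and unrestricted local computation. We find the exact answer for large-scale teams that satisfy two conditions: any two robots can reach at most one common task, and some fractional plan that is nearly as good as the optimum gives each robot only a small share of each task. As that share tends to zero, the optimal approximation ratio tends to an explicit constant $\alpha=0.78197\ldots$, for monotone and non-monotone utilities alike. For unrestricted teams, we prove that a ratio of $0.768$ requires exponential communication, even with monotone utilities and a constant number of robots. This improves the bound $1-1/(2e)\approx0.816$ of Dobzinski and Vondrák and the integrality gap bound $0.782$ of Feige and Vondrák. We also show that unrestricted teams with non-monotone utilities can achieve $1-1/e+10^{-5}$. The exact ratio for unrestricted teams remains open.

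## I. Introduction

A multi-robot system has to divide its tasks among agents that each know only their own utility. When the utilities are submodular, this can be done with provable guarantees. The auction of Choi, Brunet and How [2] achieves $1/2$ of the optimum for monotone utilities. The sample greedy algorithm of Shin, Li and Segui-Gasco [1] achieves $1/2$ in the monotone case and $1/4$ in the non-monotone case. That paper leaves open the gap between these guarantees and what is achievable.

Two different resources limit what is achievable. The first is computation. With polynomially many utility evaluations, the best ratio is $1-1/e$ for monotone utilities [3], [4]. For non-monotone utilities it lies between $2\sqrt3-3$ and $1/2$ [5], [6]. These limits apply to a central planner too. The second resource, which is specific to decentralisation, is communication.

The communication limit has been studied in the theory of combinatorial auctions. Rounding the configuration linear programme (LP) gives $1-1/e$ [7], and this does not need monotonicity. For monotone utilities, Feige and Vondrák [8] beat $1-1/e$ by a small constant, and the ratio has recently been raised to $0.64443$ [9]. Feige and Vondrák also gave instances whose optimum is only about $0.782$ times the LP value. That example restricts only algorithms that are compared with the LP. For arbitrary protocols, the strongest bound we know of is $1-1/(2e)\approx0.816$, due to Dobzinski and Vondrák [10].

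This paper proves three results.

1. **An exact threshold for large-scale teams.** For weakly coupled, redundant teams (Definition 4), the optimal ratio with polynomial communication is $\alpha=0.78197\ldots$ in the limit of small shares. The algorithm allows non-monotone utilities, and the lower bound uses only monotone ones (Theorems 1 and 3).
2. **A stronger lower bound for unrestricted teams.** A ratio of $0.768$ requires $2^{\Omega(m)}$ bits, where $m$ is the number of tasks (Theorem 4). The integrality gap of the configuration LP is therefore also below $0.768$ (Corollary 2).
3. **Beating $1-1/e$ without monotonicity.** A ratio of $1-1/e+10^{-5}$ is achievable for all non-negative submodular utilities (Theorem 2). The gain is small, but it shows that $1-1/e$ is not the limit for the problem of [1].

The lower bounds use a reduction from set disjointness, as in Nisan [11] and in [10]. The function $1-\prod_t(1-y_t)$ and the numerical value $0.782$ come from the gap example of [8], in which each agent has a few disjoint valuable bundles. A communication lower bound needs exponentially many such bundles. These must overlap, and the overlaps destroy submodularity. Our main tool, Lemma 5, repairs this at an arbitrarily small cost. It borrows the use of nearly disjoint families and truncation from Balcan and Harvey [12], and the flattening of a function near typical sets from [4]. To go below $\alpha$, we add a coverage term that penalises the allocations that are best for the first function.

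On the algorithmic side, splitting the agents into two groups goes back to [8]. The packing argument in Lemma 1 is a classical one from bin packing [13]. Non-monotonicity is controlled by the sampling inequality that underlies [1].

Section II gives the model. Section III describes the two algorithms and Section IV analyses them. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

**Definition 1 (Task allocation).** There is a set $\mathcal T$ of $m$ tasks and a set $\mathcal A$ of $N$ agents. Agent $a$ has a *utility* $f_a:2^{\mathcal T}\to\mathbb R_{\ge0}$, which is submodular and satisfies $f_a(\emptyset)=0$. An allocation is a family of disjoint bundles $S_a\subseteq\mathcal T$, and its *welfare* is $\sum_af_a(S_a)$. Tasks may remain unassigned. The largest welfare is $OPT$.

We write $f(j\mid S)=f(S\cup\{j\})-f(S)$ for the marginal gain.

**Definition 2 (Protocol).** Each agent knows only its own utility. The agents broadcast messages for any number of rounds and may use shared randomness. Each then outputs a bundle, and the bundles must be disjoint. The *cost* is the worst-case total number of bits. The protocol has *ratio* $\beta$ if its expected welfare is at least $\beta\,OPT$ on every instance.

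**Definition 3 (Configuration LP).** A *fractional plan* gives each agent a distribution $\mu_a$ on bundles. Its *shares* $x_{aj}=\Pr_{S\sim\mu_a}[j\in S]$ must satisfy $\sum_ax_{aj}\le1$ for every task $j$. Its value is $\sum_a\mathbb E_{S\sim\mu_a}f_a(S)$.

A *demand query* asks for a maximiser of $f_a(S)-\sum_{j\in S}p_j$ at given prices $p\ge0$. The ellipsoid method finds an optimal plan of polynomial support with polynomially many demand and value queries [14]. The same holds under the extra constraints $x_{aj}\le\delta$, which only make the dual prices depend on the agent. Every agent can run this method if the answers are broadcast.

For the algorithms we assume that utility values have polynomial bit length. We ignore the negligible error from rounding real probabilities and bids.

**Definition 4 (Large-scale teams).** An instance is *weakly coupled* if there are public sets $\mathcal N_a\subseteq\mathcal T$ such that $f_a(S)=f_a(S\cap\mathcal N_a)$ for all $S$, and $|\mathcal N_a\cap\mathcal N_b|\le1$ for $a\ne b$. Agent $a$ then uses only bundles inside $\mathcal N_a$. An instance is *$\delta$-redundant* if some fractional plan with all shares at most $\delta$ has value at least $(1-\delta)OPT$.

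**Definition 5 (The threshold).** Let $\mathrm{Li}_2(x)=\sum_{i\ge1}x^i/i^2$. The function $\ln(1/\lambda)+\mathrm{Li}_2(\lambda)$ is strictly decreasing on $(0,1/2)$. Let $\lambda_*=0.25319\ldots$ be the point of this interval at which it equals $\pi^2/6$. Define
$$\alpha=1+(1-\lambda_*)\ln(1-\lambda_*)=0.78197\ldots$$

Put $\ell(u)=-\ln(1-e^{-u})$, $u_0=-\ln(1-\lambda_*)$ and $\ell_0=\ell(u_0)=\ln(1/\lambda_*)$. Euler's identity $\mathrm{Li}_2(x)+\mathrm{Li}_2(1-x)=\pi^2/6-\ln x\ln(1-x)$ and the definition of $\alpha$ give
$$\int_{u_0}^\infty\ell(u)\,du=\mathrm{Li}_2(1-\lambda_*)=(1-u_0)\ell_0,\qquad \alpha=\lambda_*+(1-u_0)(1-\lambda_*).\tag{1}$$

We use three known results.

**Claim 1 ([15]).** Let $g$ be non-negative and submodular. If a random set $X$ contains each element with probability at most $p$, then $\mathbb E\,g(X)\ge(1-p)g(\emptyset)$.

**Claim 2 ([6]).** Let $f$ be submodular, and let $S_1,\dots,S_R$ be sets, not necessarily disjoint. Let $X_r$ keep each element of $S_r$ with probability $y_r$, and let $I$ contain each index $r$ with probability $y_r$, all independently. Then $\mathbb Ef(\bigcup_rX_r)\ge\mathbb Ef(\bigcup_{r\in I}S_r)$.

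This is the sampling lemma of [6], applied once for each $r$.

**Claim 3 ([16]).** Suppose $N$ players hold sets $X_a\subseteq[T]$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. Distinguishing the two cases with bounded error requires $\Omega(T/N)$ bits of randomised broadcast communication.

## III. Algorithms

Both algorithms round a fractional plan. The first is for large-scale teams. It uses a finitely supported distribution $\Pi$ on lists of positive numbers, called *priorities*, which is constructed in Lemma 1.

**Algorithm 1 (for agent $a$; parameters $\varepsilon,\delta,\Pi$).**

1. With the other agents, compute an optimal plan with all shares at most $\delta$.
2. Draw a list $(u_r)$ from $\Pi$. For each entry, draw an independent bundle $S_r\sim\mu_a$.
3. Bid on every task $j\in\bigcup_rS_r$. The bid is $u_r$ if $S_r$ is the only drawn bundle containing $j$, and $0$ otherwise.
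4. A task is won by a strictly lowest bid.
5. Let $\pi_{aj}(u)$ be the prior probability that no other agent bids at most $u$ on $j$. Put $q_j=1-\prod_{r:\,j\in S_r}(1-e^{-u_r})$. Independently keep each task $j$ won with bid $u$ with probability $(1-\varepsilon)q_j/\pi_{aj}(u)$.

The second algorithm applies to every instance. A pair $(a,j)$ is called *light* if $x_{aj}\le\delta_0:=1/400$.

**Algorithm 2.**

1. Compute an optimal plan. While a bundle $S$ in the support of some $\mu_a$ has a task $j$ with $f_a(j\mid S\setminus\{j\})<0$, delete that task. Let $x_{aj}$ be the resulting shares.
2. Using shared randomness, set $\sigma=1/2$ with probability $1/600$, and $\sigma=1$ otherwise.
3. Each agent draws $S_a\sim\mu_a$. Independently, it becomes a *leader* with probability $\sigma$, and a *follower* otherwise.
4. For each $j\in S_a$, a leader $a$ draws an independent bid with distribution function $\min\{1,(1-e^{-x_{aj}u})/(\sigma x_{aj})\}$, $u\ge0$. If $\sigma=1/2$, bids above $1/2$ are withdrawn.
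5. Each task goes to its lowest bidder. A task with no bid is *free*.
6. Let $Z_j=2\sum_a x_{aj}$, where the sum is over followers $a$ for which $(a,j)$ is light. Give each free task $j$ to at most one such follower, choosing $a$ with probability $(1-e^{-2x_{aj}})/\max\{1,Z_j\}$. Do this independently for different tasks.

*Remark 1.* Both algorithms have polynomial cost. They also run in polynomial time if demand and value queries are available.

## IV. Analysis

### A. Large-Scale Teams

**Theorem 1.** For every $\varepsilon\in(0,1/3)$ there are $\Pi$ and $\delta>0$ such that Algorithm 1 has ratio at least $\alpha-3\varepsilon$ on all weakly coupled, $\delta$-redundant instances. The utilities need not be monotone.

We first construct $\Pi$.

**Lemma 1.** For every $\varepsilon>0$ there is a finitely supported distribution on finite lists $(u_r)$ of positive numbers such that
$$\mathbb E\,|\{r:u_r\le u\}|\le u\quad\text{for all }u\ge0,\qquad \mathbb E\Big[1-\prod_r(1-e^{-u_r})\Big]\ge\alpha-\varepsilon .$$

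*Proof.* Call $\ell(u)$ the *size* of priority $u$. Lebesgue measure on $[u_0,\infty)$ induces the decreasing density $1/(e^\ell-1)$ on sizes in $(0,\ell_0]$. We claim that this measure can be *packed*, meaning that it is the intensity of a measure on finite lists whose sizes sum to exactly $\ell_0$.

A decreasing density is a mixture of uniform densities on intervals $(0,b]$, so it suffices to pack these. Choose $i\ge2$ with $\ell_0/i<b\le\ell_0/(i-1)$, and cut off the interval $(2\ell_0/i-b,\,b]$, which is centred at $\ell_0/i$. Repeat on the remainder. Since $i$ increases each time, the pieces exhaust $(0,b]$.

To pack a piece, we need $i$ uniform variables on it whose sum is constant. Let $V$ be uniform on $[0,1]$, and let braces denote fractional parts. The pair $(V,1-V)$ and the triple $(V,\{V+\frac12\},1-\{2V\})$ have uniform coordinates and constant sums. Concatenating and rescaling such tuples handles every $i\ge2$. This proves the claim.

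By (1), the packed lists have total mass $1-u_0$. Each of them satisfies $\prod_r(1-e^{-u_r})=e^{-\ell_0}=\lambda_*$. Add the one-entry lists $(u)$, with Lebesgue measure on $0<u<u_0$. The result is a probability distribution whose priorities have Lebesgue intensity. Its expected value of $1-\prod_r(1-e^{-u_r})$ is
$$\int_0^{u_0}e^{-u}\,du+(1-u_0)(1-\lambda_*)=\alpha .$$

Finally, round the priorities up to a fine grid, delete those above a large bound, and truncate very long lists. These operations preserve the first inequality. By dominated convergence, they can be chosen to lose at most $\varepsilon$. ∎

The next lemma shows that small shares make monotonicity unnecessary.

**Lemma 2.** Let $f$ be a utility, and let $\mu$ be a distribution on bundles with shares at most $\delta$. Put $v=\mathbb E_\mu f$. Draw $S_1,\dots,S_R$ independently from $\mu$, where $R\delta\le1$, and let $X_r$ keep each task of $S_r$ independently with probability $y_r$. Then
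$$\mathbb Ef\Big(\bigcup_rX_r\Big)\ge(1-R\delta)\Big(1-\prod_r(1-y_r)\Big)v.$$

*Proof.* Let $I\subseteq[R]$ be non-empty, and condition on one set $S_r$ with $r\in I$. The union of the other sets contains each task with probability at most $R\delta$. Claim 1, applied to $f(S_r\cup\cdot)$, gives $\mathbb Ef(\bigcup_{r\in I}S_r)\ge(1-R\delta)v$. Now apply Claim 2. ∎

*Proof of Theorem 1.* Take $\Pi$ from Lemma 1. Let $R$ bound its list lengths and $U$ its priorities.

Fix $u\in[0,U]$. Agent $b$ bids at most $u$ on task $j$ with probability at most
$$x_{bj}u+R^2x_{bj}^2\le x_{bj}(u+R^2\delta).$$
These probabilities sum to at most $u+R^2\delta$, and each tends to zero with $\delta$. Since $1-p\ge e^{-p/(1-p)}$, we have $\pi_{aj}(u)\ge(1-\varepsilon)e^{-u}$ once $\delta$ is small. Also $q_j\le e^{-u}$ when the bid is $u$. Hence the numbers in step 5 are probabilities.

Condition on the list and bundles of agent $a$. By weak coupling, its competitors on different tasks form disjoint sets of agents. It therefore keeps the tasks $j$ independently, with probabilities exactly $(1-\varepsilon)q_j$.

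Its bundle thus has the law of the set $\bigcup_rX_r$ of Lemma 2, with $y_r=e^{-u_r}$, thinned independently at rate $1-\varepsilon$. By Claim 2 and Lemmas 1 and 2, its expected utility is at least
$$(1-\varepsilon)(1-R\delta)(\alpha-\varepsilon)\,\mathbb E_{\mu_a}f_a .$$
The plan has value at least $(1-\delta)OPT$. Summing over the agents and taking $\delta$ small completes the proof. ∎

### B. Unrestricted Teams

**Theorem 2.** Algorithm 2 has ratio at least $1-1/e+10^{-5}$ for all utilities as in Definition 1, monotone or not.

The followers are analysed with the following lemma.

**Lemma 3.** Let $f$ be a utility and let $\mu$ have shares $x_j$. Let $W$ be a set of tasks with $x_j\le\delta_0$ for all $j\in W$. If $X$ contains each $j\in W$ independently with probability $1-e^{-2x_j}$, and no other task, then
$$\mathbb Ef(X)\ge(1-2\delta_0)(1-e^{-2})\,\mathbb E_{S\sim\mu}f(S\cap W).$$

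*Proof.* Define $X_t$ in the same way with probabilities $1-e^{-tx_j}$, and put $G(t)=\mathbb Ef(X_t)$. Let $S\sim\mu$ be independent of $X_t$. For $t\le2$, submodularity and Claim 1 give
$$G'(t)=\sum_{j\in W}x_j\,\mathbb Ef(j\mid X_t)\ge\mathbb Ef\big(X_t\cup(S\cap W)\big)-G(t)\ge(1-2\delta_0)\,\mathbb Ef(S\cap W)-G(t).$$
Integrate from $G(0)=0$. ∎

*Proof of Theorem 2.* Order the tasks. For a bundle $S$ in the support of $\mu_a$ and $j\in S$, put $w_{aj}(S)=f_a(j\mid\{i\in S:i<j\})$. Step 1 and submodularity give $w_{aj}(S)\ge0$ and
$$f_a(X)\ge\sum_{j\in X}w_{aj}(S)\qquad\text{for }X\subseteq S.\tag{2}$$
Put $v_{aj}=\mathbb E_{\mu_a}[w_{aj}(S)\mathbf 1_{j\in S}]$. Then $\sum_{a,j}v_{aj}\ge OPT$. We bound the expected welfare by a linear combination of the $v_{aj}$, and examine each coefficient.

*Leaders.* Agent $b$ bids at most $u$ on $j$ with probability at most $1-e^{-x_{bj}u}$. Write $x=x_{aj}$, and let $\tau$ be the supremum of the bids of $a$ on $j$ that are not withdrawn. Given any $S_a\ni j$, agent $a$ is a leader and wins $j$ with probability at least
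$$\int_0^\tau e^{-xu}e^{-(1-x)u}\,du=1-e^{-\tau}.$$
By (2), this number contributes to the coefficient of $v_{aj}$. If $\sigma=1$, then $\tau=-\ln(1-x)/x\ge1+x/2$. If $\sigma=1/2$, then $\tau=1/2$.

*Followers.* Let $\sigma=1/2$ and condition on $a$ being a follower. Fix a light pair $(a,j)$. Task $j$ is free with probability at least $e^{-1/2}$. The variable $Z_j$ has mean at most $1+\delta_0$ and variance at most $\delta_0$. Hence
$$\mathbb E(Z_j-1)_+\le\delta_0+\tfrac12\sqrt{\delta_0}=0.0275 .$$
Put $c_j=\mathbf 1_{j\text{ free}}/\max\{1,Z_j\}$. Since $c_j\ge\mathbf 1_{j\text{ free}}-(Z_j-1)_+$, we have $\mathbb Ec_j\ge e^{-1/2}-0.0275$.

Given all roles and bids, let $W$ contain each task $j$ with $(a,j)$ light independently with probability $c_j$. The bundle of $a$ has the law of the set $X$ of Lemma 3 for this random $W$. Also, (2) gives $\mathbb E_Sf_a(S\cap W)\ge\sum_{j\in W}v_{aj}$.

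*Combining the cases.* When $\sigma=1/2$, a light pair has coefficient at least
$$1-e^{-1/2}+\tfrac12(0.995)(1-e^{-2})(e^{-1/2}-0.0275)>1-1/e+0.01 .$$
Any other pair has coefficient at least $1-e^{-1/2}>1-1/e-0.24$.

When $\sigma=1$, a light pair has coefficient at least $1-1/e$. Any other pair has coefficient at least $1-e^{-1-1/800}>1-1/e+0.00045$.

After averaging over $\sigma$, every coefficient exceeds $1-1/e$ by at least
$$\tfrac1{600}\min\{0.01,\ 599\cdot0.00045-0.24\}>10^{-5}.\qquad∎$$

## V. Lower Bounds

The following theorems hold for randomised protocols with any number of rounds and unlimited local computation.

**Theorem 3.** Fix $\beta>\alpha$ and $\delta\in(0,1)$. For infinitely many $m$, every protocol with ratio $\beta$ on all weakly coupled, $\delta$-redundant, monotone instances with $m$ tasks and at most $m$ agents has cost $2^{m^{\Omega(1)}}$.

**Theorem 4.** There is a constant $N$ such that, for infinitely many $m$, every protocol with ratio $0.768$ on all monotone instances with $N$ agents and $m$ tasks has cost $2^{\Omega(m)}$.

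### A. Utilities with Exponentially Many Valuable Bundles

For $\lambda\in[1/4,1)$, define
$$c=1-\lambda+\lambda\ln\lambda,\qquad \nu(p)=\frac{\lambda}{(1-p)^2},\qquad \psi(y)=\int_0^{1-\lambda}(y-p)_+\,\nu(p)\,dp .$$
Direct integration gives $\int_0^{1-\lambda}\nu=1-\lambda$ and
$$\lambda y+\psi(y)=\begin{cases}-\lambda\ln(1-y),&0\le y\le1-\lambda,\\ y-c,&1-\lambda\le y\le1.\end{cases}\tag{3}$$

**Lemma 4.** For $r\ge0$ and finitely many $y_t\in[0,1]$,
$$1-e^{-r}\prod_t(1-y_t)\le c+\lambda\Big(r+\sum_ty_t\Big)+\sum_t\psi(y_t).$$

*Proof.* If every $y_t\le1-\lambda$, use (3) and the tangent bound $1-e^{-z}\le c+\lambda z$. Otherwise, say $y_1>1-\lambda$. Then the left side is at most $y_1+\lambda(r+\sum_{t\ne1}y_t)$. Now use $y_1=c+\lambda y_1+\psi(y_1)$ and $\psi\ge0$. ∎

The next lemma places no bound on the number of sets.

**Lemma 5.** For every $\varepsilon\in(0,1/e]$ there are an integer $D$ and $\rho>0$, with $D^2\rho\le\varepsilon$, for which the following holds. Let $k\ge1$, and let $\{A_t\}$ be a finite family of bundles with
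$$(1-2\rho)k\le|A_t|\le k,\qquad|A_s\cap A_t|\le\rho k\quad(s\ne t).\tag{4}$$
Then there is a monotone utility $f\le1-\varepsilon$ with two properties.

(i) $f(A_t)=1-\varepsilon$ for every $t$.

(ii) For every bundle $S$ there is a set $J$ of at most $D$ indices such that, for all $\lambda\in[1/4,1)$,
$$f(S)\le c+\lambda\frac{|S|}k+\sum_{t\in J}\psi\Big(\frac{|S\cap A_t|}k\Big)+\varepsilon .$$

*Proof.* **Construction.** For small $\eta>0$, choose a $C^1$ function $\zeta$ on $[0,1]$ that vanishes on $[0,2\eta]$ and satisfies $0\le\zeta'\le1-\eta$, with $\zeta'=1-\eta$ on $[3\eta,1]$. Put $h(y)=\int_0^y\zeta/(1-\zeta)$. Then $h$ vanishes on $[0,2\eta]$, $h'\ge0$, and $h''=\zeta'(1+h')^2$. Since $\zeta(y)\le(1-\eta)y$,
$$0\le h''\le(1-\eta)(1+h')^2,\qquad h''\le\eta^{-2},\qquad e^{-h(y)}\ge(1-y)e^y .\tag{5}$$
As $\eta\to0$ we have $\zeta(y)\to y$, so $h(1-\eta)\to\infty$. Fix $\eta$ with $h(1-\eta)\ge\ln(1/\varepsilon)$.

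Let $\theta:[0,1]\to[0,1]$ be a $C^2$ function that is $0$ on $[0,\eta]$ and $1$ on $[2\eta,1]$. Put $C=2\ln(1/\varepsilon)+2$ and $D=\lceil(C+2)/\eta\rceil$. The number $\rho$ is chosen last and sufficiently small. Constants hidden in $O(\cdot)$ depend only on the choices already made.

For $z\in[0,1]^{\mathcal T}$, let $x$, $y_t$ and $y_{st}$ be the sums of $z_j/k$ over $\mathcal T$, $A_t$ and $A_s\cap A_t$, respectively. Define
$$g(z)=x+\sum_th(y_t)-\eta^{-2}\sum_{s<t}\theta(y_s)\theta(y_t)\,y_{st}^2 .$$
The last sum will repair the overlaps.

**Derivatives.** We work in the region $x\le C$. Call $t$ *active* if $y_t\ge\eta$. Fewer than $D$ indices are active, since otherwise inclusion–exclusion would give $x\ge D\eta-D^2\rho>C$. Only active indices contribute to $g$ and its derivatives.

Write $\partial_j$ for $k\,\partial/\partial z_j$, and put $b_j=1+\sum_{t:\,j\in A_t}h'(y_t)\ge1$. Since $y_{st}\le\rho$,
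$$\partial_jg=b_j+O(\rho).$$
For tasks $i\ne j$, let $P$ be the set of indices $t$ with $i,j\in A_t$ and $y_t>2\eta$. When the last sum in $g$ is differentiated twice, every term retains a factor $y_{st}$ unless both derivatives fall on $y_{st}^2$. The terms of the latter kind contribute non-positively, and each pair in $P$ contributes $-2\eta^{-2}$. Hence
$$\partial_i\partial_jg\le\sum_{t\in P}h''(y_t)-\eta^{-2}|P|(|P|-1)+O(\rho).$$

If $|P|\le1$, the first bound in (5) makes the right side at most $(1-\eta)b_ib_j+O(\rho)$. If $|P|\ge2$, the second bound makes it at most $O(\rho)$. For small $\rho$, therefore,
$$\partial_jg\ge\tfrac12,\qquad\partial_i\partial_jg\le\partial_ig\,\partial_jg .$$
Thus, in the region $x\le C$, the function $1-e^{-g}$ is increasing and has non-positive mixed derivatives. Moreover $g\ge x/2$ there.

**The utility.** Set $f(S)=\min\{1-\varepsilon,\,1-e^{-g(\mathbf 1_S)}\}$ if $|S|\le Ck$, and $f(S)=1-\varepsilon$ otherwise. This function is monotone and $f(\emptyset)=0$. Since $g\ge x/2$, it equals $1-\varepsilon$ whenever $|S|\ge(C-2)k$.

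It suffices to check submodularity on the four sets $S$, $S\cup\{i\}$, $S\cup\{j\}$ and $S\cup\{i,j\}$. If $|S|\ge(C-2)k$, all four values are equal. Otherwise all four sets lie in the region $x\le C$. There, $f$ is a monotone submodular function truncated at a constant, so the inequality holds.

**The two properties.** At $z=\mathbf 1_{A_t}$ we have $x=y_t\ge1-\eta$. Thus $g\ge x+h(1-\eta)-O(\rho^2)\ge\ln(1/\varepsilon)$, which proves (i).

For (ii), suppose first that $|S|>Ck$. Then $\lambda|S|/k\ge1$ and $c\ge0$, so $J=\emptyset$ works. Otherwise let $J$ be the set of active indices at $\mathbf 1_S$, and put $r=x+\varepsilon-\sum_Jy_t$. Inclusion–exclusion and $D^2\rho\le\varepsilon$ give $r\ge0$. The last bound in (5) gives $e^{-g}\ge e^{-r}\prod_J(1-y_t)$. Lemma 4 completes the proof. ∎

### B. The Reduction

Both constructions use public bundles $A_{a,t}$ and a number $k$ with $m\le Nk$. For each index $t$, the bundles $(A_{a,t})_{a\in\mathcal A}$ partition $\mathcal T$. For each agent $a$, the bundles $(A_{a,t})_t$ satisfy (4).

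Agent $a$ holds a set of indices containing its input $X_a\subseteq[T]$ from Claim 3. It builds $f_a$ by applying Lemma 5 to the bundles $A_{a,t}$ whose indices it holds. If all agents hold a common index, they can all obtain $f_a=1-\varepsilon$ simultaneously.

Suppose instead that the agents hold pairwise disjoint sets of indices, and fix any allocation $(S_a)$. Let $J_a$ be given by Lemma 5(ii). Call each pair $(a,t)$ with $t\in J_a$ a *mark*, and put $y_{a,t}=|S_a\cap A_{a,t}|/k$. Different marks have different indices. Define the convex function
$$H(p)=\frac1N\sum_{\text{marks}}(y_{a,t}-p)_+ .$$
Summing Lemma 5(ii) over the agents gives
$$\frac1N\sum_af_a(S_a)\le c+\lambda+\int_0^{1-\lambda}H(p)\nu(p)\,dp+\varepsilon .\tag{6}$$

For a given $p$, let $M$ be the set of marks with $y_{a,t}>p$, and put $s=|M|/N\le D$. Call a task *served* if it lies in $S_a\cap A_{a,t}$ for some $(a,t)\in M$. Let $Y$ be the fraction of tasks that are served. The overlaps among the marks of one agent total at most $D^2\rho k\le\varepsilon k$ tasks, so
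$$H(p)\le Y-ps+\varepsilon .\tag{7}$$
We shall compare $H$ with
$$H_0(p):=\sup_{s\ge0}\,(1-e^{-s}-ps)=1-p+p\ln p=\int_0^\infty(e^{-u}-p)_+\,du .\tag{8}$$

**Lemma 6.** Fix constants $V>0$ and $0<\beta'<\beta\le1$. Suppose each agent builds from $X_a$ a utility bounded by $V$. Suppose that $OPT=NV$ in the intersecting case of Claim 3, and $OPT\le\beta'NV$ in the disjoint case. Then every protocol with ratio $\beta$ on these instances has cost $\Omega(T/N)-O(N)$.

*Proof.* Run the protocol, and let each agent announce its utility to a small constant accuracy. In the intersecting case, the welfare exceeds $(\beta+\beta')NV/2$ with probability at least $(\beta-\beta')/2$. In the disjoint case, it never exceeds $\beta'NV$. A constant number of repetitions distinguishes the cases, so Claim 3 applies. ∎

### C. Large-Scale Teams

*Proof of Theorem 3.* Fix $\varepsilon$ with $(\alpha+4\varepsilon)/(1-\varepsilon)<\beta$, and take $D$ and $\rho$ from Lemma 5. Choose a large constant $n$, then a small constant $\gamma>0$, and let $q\to\infty$.

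The tasks are the points of $[q]^n$. There is one agent for each axis-parallel line, and $\mathcal N_a$ is that line. The team is weakly coupled, each task is reached by $n$ agents, and $N=nm/q\le m$.

Put $T=\lceil e^{\gamma q}\rceil$ and $k=(1+\rho)q/n$. Besides the indices in $[T]$, create $T$ private indices for each agent. Agent $a$ holds $X_a$ and its own private indices.

For every index $t$ and task $j$, independently put $j$ in $A_{a,t}$ for one uniformly chosen agent $a$ that reaches it. With probability tending to one, the following statements hold.

(a) Condition (4) holds for every agent.

(b) For every agent $a$, each task lies in at most a $(1+\delta)/n$ fraction of the bundles $A_{a,t}$ with $t$ private to $a$.

(c) Let $M$ be any set of pairs $(a,t)$ with distinct indices and at most $D$ pairs per agent. Then its bundles cover at most a $1-e^{-s}+2\varepsilon$ fraction of the tasks, where $s=|M|/N$.

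For (a), the sizes have mean $q/n$ and the intersections have mean $q/n^2\le\rho k/2$. By Chernoff bounds, each condition fails with probability $e^{-\Omega(q)}$. A union bound suffices when $\gamma$ is small. In (b), each condition fails with probability $e^{-\Omega(T)}$.

For (c), fix $M$, and let $d_j$ count the pairs in $M$ whose agent reaches $j$. The average of the $d_j$ is $ns$. The tasks are covered independently, with probabilities $1-(1-1/n)^{d_j}$. By concavity, the expected covered fraction is at most
$$1-(1-1/n)^{ns}\le1-e^{-s}+\varepsilon,$$
because $s\le D$ and $n$ is large. By Hoeffding's inequality, (c) fails for this $M$ with probability at most $e^{-2\varepsilon^2m}$. The number of choices of $M$ is at most
$$((N+1)T+1)^{DN}=e^{Dn(\gamma+o(1))m}\le e^{\varepsilon^2m}$$
for small $\gamma$. This proves (c).

Fix bundles satisfying (a)–(c), and apply Lemma 5 on the ground set $\mathcal N_a$ for each agent. Consider the plan in which each agent takes a uniformly random private bundle with probability $1/(1+\delta)$, and nothing otherwise. By (b), its shares are at most $1/n\le\delta$, so it is feasible. Its value is $N(1-\varepsilon)/(1+\delta)\ge(1-\delta)OPT$. Every instance is therefore $\delta$-redundant.

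In the disjoint case, (c), (7) and (8) give $H\le H_0+3\varepsilon$. Use (6) with $\lambda=\lambda_*$. By (8), (3) and (1),
$$\begin{aligned}c+\lambda+\int_0^{1-\lambda}H_0\,\nu&=c+\int_0^\infty\big(\lambda e^{-u}+\psi(e^{-u})\big)\,du\\&=c+\int_0^{u_0}(e^{-u}-c)\,du+\lambda\int_{u_0}^\infty\ell(u)\,du\\&=\lambda+(1-u_0)(c+\lambda\ell_0)=\alpha .\end{aligned}$$
Hence $OPT\le N(\alpha+4\varepsilon)$. In the intersecting case, $OPT=N(1-\varepsilon)$. Lemma 6 gives cost $2^{\Omega(q)}$, and $q=m^{1/n}$. ∎

Theorems 1 and 3 together give the threshold.

**Corollary 1.** On weakly coupled, $\delta$-redundant instances, the supremum of the ratios achievable with polynomial communication tends to $\alpha$ as $\delta\to0$. This holds both for monotone utilities and for general non-negative submodular utilities.

Here the values of the hard utilities may be irrational, but this does not affect the communication cost of Algorithm 1. Its LP can be solved for values rounded to sufficiently many significant bits, and its rounding steps do not use the values.

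### D. Unrestricted Teams

To come close to $\alpha$ in (6), an allocation must serve most tasks that lie in exactly one mark. We now add a public coverage term that loses value whenever such tasks are served.

*Proof of Theorem 4.* Choose a small $\varepsilon$, and take $D$ and $\rho$ from Lemma 5. Then choose a large constant $N$, and then a large constant $L$. Let $B\to\infty$.

**Bundles.** The tasks are the pairs $(b,z)\in[B]\times[N]^L$. We call $b$ the *block* of the task.

Choose words $d_t\in[L]^B$, for $t\in[T]$, such that any two agree in at most $2B/L$ positions. Two random words violate this with probability at most $e^{-B/(3L)}$. We can therefore take $T=2^{\Omega(B)}=2^{\Omega(m)}$. Put
$$A_{a,t}=\{(b,z):z_{d_t(b)}=a\},\qquad k=m/N .$$
These bundles have size $k$. Two bundles of one agent meet in at most $(1/N+2/L)k\le\rho k$ tasks, so (4) holds. Agent $a$ holds exactly the indices in $X_a$.

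**The coverage term.** A random *pool* for agent $a$ is generated as follows. Choose independently and uniformly a block $b$, a *base point* $w\in([N]\setminus\{a\})^L$, and a vector $\xi\in[N]^L$. The pool consists of the tasks $(b,z^1),\dots,(b,z^N)$, where
$$z^i_d=\begin{cases}a,&\xi_d=i,\\ w_d,&\xi_d\ne i.\end{cases}$$
Each $z^i$ is uniform on $[N]^L$.

Let $g_a(S)$ be the probability that $S$ meets the pool. This is a coverage function, so it is monotone and submodular. The utility of agent $a$ is
$$f_a+0.26\,g_a .$$
Every pool meets $A_{a,t}$, at the position $i=\xi_{d_t(b)}$. In the intersecting case, all agents therefore obtain the maximum utility $V=1.26-\varepsilon$.

**The disjoint case.** Fix an allocation and put $\omega=1-\frac1N\sum_ag_a(S_a)\ge0$. Fix $p$, with $M$, $s$ and $Y$ as in (7). We prove
$$Y\le1-e^{-s}+2\varepsilon,\qquad Y\le\omega+1-e^{-s}(1+s)+5\varepsilon .\tag{9}$$

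Call a block $b$ *good* if the marks in $M$ use distinct coordinates $d_t(b)$. The fraction of blocks that are not good is at most $(DN)^2/L\le\varepsilon$.

Fix a good block. All densities and pools below refer to this block. Let $K$ be the number of marks in $M$ whose bundle contains a uniformly random task. Then $K$ is binomial with parameters $sN$ and $1/N$. Since $s\le D$ and $N$ is large,
$$\Pr[K\ge1]\le1-e^{-s}+\varepsilon,\qquad\Pr[K\ge2]\le1-e^{-s}(1+s)+\varepsilon .$$
The first of these inequalities gives the first part of (9).

Let $F_a$ be the union of the bundles of the marks in $M$ that belong to agents other than $a$. There are between $sN-D$ and $sN$ such marks. Let $e_b$ be the density of served tasks with $K=1$. If $S_a$ meets a pool of agent $a$, then at least one of three events occurs.

1. *The base point lies outside $F_a$.* This has probability at most $(1-\frac1{N-1})^{sN-D}\le e^{-s}+\varepsilon$.

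2. *The pool meets $S_a\cap F_a$.* This has probability at most $N$ times the density of $S_a\cap F_a$. As $a$ varies, these sets are disjoint and lie in $\{K\ge1\}$. They contain no served task with $K=1$. The average probability over the agents is therefore at most $\Pr[K\ge1]-e_b$.

3. *The base point lies in $F_a$ and the pool meets $S_a\setminus F_a$.* Let $Q(z)$ count the coordinates $d$ that are used by marks in $M$ of other agents and have $z_d=a$. Given $z^i=z$, the base point agrees with $z$ wherever $z_d\ne a$, and is uniform elsewhere. So, if $z\notin F_a$, the base point lies in $F_a$ with conditional probability at most $Q(z)/(N-1)$. The variable $Q$ is binomial with mean at most $D$, so $\mathbb EQ^2\le(D+1)^2$. Let $\varrho_a$ be the density of $S_a$. A union bound over $i$ and the Cauchy–Schwarz inequality bound the probability of the event by $2(D+1)\sqrt{\varrho_a}$. Since $\sum_a\varrho_a\le1$, its average over the agents is at most $2(D+1)/\sqrt N\le\varepsilon$.

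Let $\omega_b$ be the average over the agents of the probability that $S_a$ misses a pool in this block. Adding the three bounds gives
$$1-\omega_b\le e^{-s}+\Pr[K\ge1]-e_b+2\varepsilon\le1-e_b+3\varepsilon .$$
The density of served tasks in the block is thus at most
$$e_b+\Pr[K\ge2]\le\omega_b+1-e^{-s}(1+s)+4\varepsilon .$$
Averaging over the blocks, with at most $\varepsilon$ lost to blocks that are not good, proves the second part of (9).

**Evaluating the bound.** We use two inequalities, valid for all $s\ge0$:
$$1-e^{-s}(1+s/2)\le s/2,\qquad1-e^{-s}(1+s)\le0.3\,s .$$
The first holds because its left side vanishes at $0$ and has derivative $e^{-s}(1+s)/2\le1/2$. For the second, the ratio $(1-e^{-s}(1+s))/s$ is maximised at the positive root of $e^s=1+s+s^2$. This root exceeds $1.78$, and there the ratio equals $s/(1+s+s^2)<0.3$.

Combine (7) with the first part of (9), with the second part, and with their average. This gives, respectively,
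$$H(p)\le H_0(p)+6\varepsilon,\qquad H(0.3)\le\omega+6\varepsilon,\qquad H(0.5)\le\omega/2+6\varepsilon .$$

Take $\lambda=0.3$ in (6), so that $c+\lambda=1+0.3\ln0.3<0.6389$. Since $H$ is convex, it lies below its linear interpolation at the nodes $0,\ 0.1,\ 0.3,\ 0.5,\ 0.7$. The integral of the interpolant against $\nu$ is a weighted sum of the five values.

To find the weights, note that $\nu=\Phi''$ for $\Phi(p)=-0.3\ln(1-p)$. Integration by parts shows that the weights are the successive differences of the sequence formed by $\Phi'(0)$, the four chord slopes of $\Phi$, and $\Phi'(0.7)$. That sequence is
$$0.3,\quad3\ln\tfrac{10}9,\quad1.5\ln\tfrac97,\quad1.5\ln\tfrac75,\quad1.5\ln\tfrac53,\quad1 .$$

| Node $p$ | $0$ | $0.1$ | $0.3$ | $0.5$ | $0.7$ |
|---|---|---|---|---|---|
| Weight, rounded up | $0.0161$ | $0.0609$ | $0.1278$ | $0.2616$ | $0.2338$ |
| Upper bound on $H(p)-6\varepsilon$ | $1$ | $0.6698$ | $\omega$ | $\omega/2$ | $0.0504$ |

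Substituting in (6) gives
$$\frac1N\sum_af_a(S_a)\le0.7076+0.26\,\omega+6\varepsilon .$$
The coverage terms contribute $0.26(1-\omega)$ per agent, so $\omega$ cancels. In the disjoint case, therefore,
$$OPT\le N(0.9676+6\varepsilon).$$
Since $0.9676/1.26<0.768$, Lemma 6 applies when $\varepsilon$ is small. It gives cost $2^{\Omega(m)}$. ∎

**Corollary 2.** There are monotone instances whose optimum is less than $0.768$ times the value of the configuration LP.

*Proof.* Suppose not. For the instances above, the LP value would then be $NV$ in the intersecting case and at most $N(0.9676+6\varepsilon)/0.768$ in the disjoint case. These values differ by a positive constant.

The agents can round their utility values to a fine constant grid and solve the resulting LP with polynomial communication. This step does not need submodularity. They would thus distinguish the two cases, contradicting Claim 3. ∎

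## VI. Conclusions and Future Work

For weakly coupled, redundant teams, the limit of task allocation with polynomial communication is $\alpha=0.78197\ldots$ as the shares tend to zero, and non-monotonicity costs nothing. Unrestricted teams are strictly harder: their optimal ratio is at most $0.768$. It is at least $1-1/e+10^{-5}$ for non-monotone utilities, and at least $0.64443$ for monotone ones by [9].

We have not determined the optimal ratio for unrestricted teams, and the constants in Theorems 2 and 4 are not optimised. It is also open whether weak coupling alone suffices to reach $\alpha$ for monotone utilities. A practical question is whether the LP step of the algorithms can be replaced by a procedure as light as sample greedy while retaining a ratio above $1-1/e$ with demand queries.
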